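# Facets and fast algorithms for the order statistic uncertainty set with marginals ordered by skewness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the convex hull of the order statistic uncertainty set of Zhang & Gupta (2023) when the quantile levels are distinct and the $n$ marginal distributions are ordered by skewness, in the sense of van Zwet's convex transform order. We first give an explicit linear description. If the order is strict, each set of $s\ge2$ variables is the support of exactly $1\cdot4\cdot7\cdots(3s-5)$ facets, whatever the marginals are. We then show that the hull can be separated in $O(n\log n)$ arithmetic operations. Finally, given a partition of the marginals into $w$ ordered classes, we solve the assignment problem that defines the worst case to relative accuracy $\delta$ in $w\,n^{1+o(1)}\log(1/\delta)$ operations. For $\delta\le(n+1)^{-2}$, every deterministic algorithm needs more than $w(n-1)$ quantile evaluations in the worst case.

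*Keywords:* Robust optimization; Order statistics; Convex transform order; Assignment problem

## 1. Introduction

A robust linear constraint depends on its uncertainty set only through the convex hull of that set. For classical choices, such as the budget set of Bertsimas & Sim (2004), the hull is given by explicit inequalities and the worst case is found by sorting.

Zhang & Gupta (2023) introduced an uncertainty set that lets every coefficient have its own distribution. They showed that the set is nonconvex and that its worst case is an assignment problem with $n^2$ variables. This determines the hull only as a projection. We ask what the hull is, and how much of the simplicity of sorting survives when the marginals differ in shape.

### 1.1. The robust optimization model

Let $J=\{1,\dots,n\}$ with $n\ge2$. Each deviation $Z_j\ge0$ has a continuous distribution function $F_j$ whose support is an interval. Fix levels $0<Q_1<\dots<Q_n<1$ and put $q_{jk}=F_j^{-1}(Q_k)$. We call $j$ a *row* and $k$ a *column*. Every row of $q$ is positive and strictly increasing.

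The order statistic uncertainty set requires the $k$th smallest of the numbers $F_j(Z_j)$ to be at most $Q_k$. Equivalently,

$$\mathcal U^{OS}=\bigcup_\pi\{z:0\le z\le z^\pi\},\qquad z^\pi=(q_{1\pi(1)},\dots,q_{n\pi(n)}),$$

where $\pi$ ranges over the permutations of $J$. For nominal coefficients $a_j$ and scales $\hat a_j$, put $y_j=\hat a_j|x_j|$. The robust constraint is $\sum_ja_jx_j+\beta(y)\le b$, where

$$\beta(y)=\max_\pi\sum_{j\in J}y_jq_{j\pi(j)}.\tag{1}$$

We work with the polyhedron

$$P=\operatorname{conv}\{z^\pi\}-\mathbb R^n_+,$$

for which $\operatorname{conv}\mathcal U^{OS}=P\cap\mathbb R^n_+$. By Birkhoff's theorem, $z\in P$ if and only if some doubly stochastic matrix $\eta$ satisfies $z_j\le\sum_k\eta_{jk}q_{jk}$ for all $j$.

Running times count arithmetic operations, comparisons and evaluations of single entries $q_{jk}$. An algorithm need not read the whole matrix.

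### 1.2. Known descriptions and algorithms

Table 1 compares the known cases with those treated here.

**Table 1.** Descriptions and algorithms for $P$. The relative accuracy is $\delta$.

| Marginals | Description | Separation | Evaluation of $\beta$ |
|---|---|---|---|
| One location-scale family | $2^n-1$ inequalities | $O(n\log n)$ | $O(n\log n)$ |
| Arbitrary | Projection | LP with $n^2$ variables | $O(n^3)$, or $n^{2+o(1)}\log(1/\delta)$ |
| Ordered (this paper) | Explicit inequalities | $O(n\log n)$ | $n^{1+o(1)}\log(1/\delta)$ |
| $w$ ordered classes (this paper) | Not treated | Not treated | $w\,n^{1+o(1)}\log(1/\delta)$ |

For identical marginals, the description is the theorem of Rado (1952). Sorting also solves (1) when its matrix has the Monge property (Burkard et al., 1996). In general one uses the Hungarian method or minimum-cost flow (Chen et al., 2022; van den Brand et al., 2023).

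Several of our ideas have antecedents. Our greedy rule adapts the shadow construction of Beiglböck & Juillet (2016, 2021), which Guo et al. (2025) apply to equally spaced values common to all rows. Its analysis uses blocks similar to the composite processors of Gonzalez & Sahni (1978). In these constructions all rows measure their means on the same scale. In economics, Ortoleva et al. (2021) study agents who rank goods alike but differ in risk aversion, and find that optimal allocations give the more risk-averse agents a contiguous range of qualities. This is the pattern behind Section 2.1.

Our assignment algorithm uses the scaling principle of Gabow & Tarjan (1989). It also replaces a dense bipartite graph by a sparse network, as in Feder & Motwani (1995) and Cabello et al. (2024). The new step is a decomposition of the reduced costs that makes this replacement possible.

### 1.3. The trade-off between flexibility and tractability

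Without an assumption on the marginals, all $n^2$ quantiles can matter. We therefore ask that the shapes be comparable.

The rows are *ordered* if, for all $i<j$,

$$\frac{q_{j,k+1}-q_{jk}}{q_{i,k+1}-q_{ik}}\quad\text{is nondecreasing in }k.\tag{2}$$

They are *strictly ordered* if these ratios are strictly increasing. Condition (2) holds for all levels when $F_j^{-1}\circ F_i$ is convex, which is the skewness order of van Zwet (1964). It is unaffected by locations and scales. If (2) holds after relabelling, a suitable labelling is found by sorting the rows by the ratio of their last increment to their first.

Each of the power, Weibull, lognormal and Pareto families is strictly ordered by its shape parameter, because $F_j^{-1}\circ F_i$ is a power function. The gamma family is ordered too. So are the absolute deviations of the uniform, normal, logistic and Laplace laws (van Zwet, 1964).

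Under (2), the weighted increments $y_j(q_{j,k+1}-q_{jk})$ of two rows can cross. Thus no arrangement of the rows need make (1) a Monge problem.

### 1.4. Our contribution

We address three questions. Which inequalities replace Rado's when the shapes differ? Which scenarios in the hull are undominated? Can the worst case be found without reading all the quantiles? The answers are as follows.

1. For ordered rows, we describe $P$ by explicit inequalities indexed by nested families of intervals. For strictly ordered rows, these define distinct facets, which we count (Theorem 2.3).
2. We show that a natural interpolation of the permutations parametrizes the undominated points of $P$ if and only if the rows are ordered (Theorem 2.4).
3. For ordered rows, we separate $P$ exactly in $O(n\log n)$ operations (Theorem 4.1).
4. Given a partition of the rows into $w$ ordered classes, we solve (1) to relative accuracy $\delta$ in $w\,n^{1+o(1)}\log(1/\delta)$ operations (Theorem 4.2). At $\delta=(n+1)^{-2}$, this is optimal among deterministic algorithms up to a factor $n^{o(1)}$ (Proposition 4.3).

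Section 2 describes the hull and Section 3 gives special cases. Section 4 presents the algorithms, and Section 5 concludes. The proofs are in the appendices.

## 2. The convex hull

### 2.1. Motivation: windows

Suppose that rows $i<j$ share some columns. Row $j$ is a convex function of row $i$, so it benefits more from a mixture of low and high columns. This suggests serving the least skewed row first and giving it a share that is as concentrated as possible.

Represent column $k$ by the interval $[k-1,k)$, and serve the rows in the order $1,\dots,n$. When row $j$ is reached, the unassigned part of $[0,n)$ has length $n-j+1$. Close up its holes to identify it with $[0,n-j+1)$. Row $j$ then takes a *window* $[t_j,t_j+1)$. The possible choices form the box

$$\mathcal B=\{t\in\mathbb R^n:0\le t_j\le n-j\text{ for all }j\}.$$

Let $\eta_{jk}(t)$ be the length that row $j$ takes from column $k$. The *value* of its window is

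$$z_j(t)=\sum_k\eta_{jk}(t)\,q_{jk}.$$

The matrix $\eta(t)$ is doubly stochastic, so $z(t)\in P$. The value $z_j(t)$ depends only on $t_1,\dots,t_j$. It is continuous in $t_j$, and it is strictly increasing in $t_j$ because two points at distance one lie in different columns.

**Greedy rule.** Given $z\in\mathbb R^n$, choose for $j=1,\dots,n$ the smallest $t_j\in[0,n-j]$ with $z_j(t)\ge z_j$. Reject $z$ if at some step there is no such $t_j$. Otherwise accept $z$.

### 2.2. Linear description

Let $S\subseteq J$ have $s\ge1$ elements. Call $r=\max S$ the *root*, and put $I_r=[n-s+1,n]$. In what follows, intervals are intervals of column indices, and a *link* is an interval $[k,k+1]$.

A *nesting* on $S$ assigns to every $j\in S\setminus\{r\}$ an interval $I_j=[u_j,v_j]\subseteq I_r$ with integer endpoints, subject to two conditions on these non-root intervals.

- **(N1)** If $i<j$, then either $I_i\subseteq I_j$ or the interiors of $I_i$ and $I_j$ are disjoint.
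- **(N2)** Each $I_j$ contains exactly one link $[m_j,m_j+1]$ that lies in no $I_i$ with $i<j$.

We say that $j$ *owns* this link. Different rows own different links, so each of the $s-1$ links in $I_r$ has exactly one owner.

The *parent* $p(j)$ is the smallest $p\in S$ with $p>j$ and $I_j\subseteq I_p$. Define positive coefficients by

$$y_r=1,\qquad y_j=y_{p(j)}\,\frac{q_{p(j),v_j}-q_{p(j),u_j}}{q_{j,v_j}-q_{j,u_j}}.\tag{3}$$

The *nesting inequality* is

$$\sum_{j\in S}y_jz_j\le q_{r,n-s+1}+\sum_{j\in S\setminus\{r\}}y_j\,q_{j,m_j+1}.\tag{4}$$

For $j\in S$, let $T_j$ be the set of columns in $I_j$ that are not interior to any $I_i$ with $i\in S$, $i<j$.

**Proposition 2.1.** *If the rows are ordered, then (4) is valid for $P$. It holds with equality at $z^\pi$ whenever $\pi(j)\in T_j$ for all $j\in S$. If the rows are strictly ordered, this condition is also necessary for equality.*

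When the greedy rule rejects a point, the ranges of the earlier windows form a nesting that explains the rejection.

**Proposition 2.2.** *Suppose that the rows are ordered. If the greedy rule accepts $z$, then $z\in P$. If it rejects $z$, then $z$ violates a nesting inequality.*

**Theorem 2.3.** *If the rows are ordered, then $P$ is the set of points that satisfy all nesting inequalities. If they are strictly ordered, then every nesting defines a facet, and different nestings define different facets. In that case the number of facets of $P$ is*

$$\sum_{s=1}^n\binom ns\prod_{i=0}^{s-2}(3i+1).\tag{5}$$

Adding $z\ge0$ gives a description of $\operatorname{conv}\mathcal U^{OS}$. In the strict case, Proposition 2.1 shows that the incidences between the scenarios $z^\pi$ and the facets do not depend on the marginals or the levels.

### 2.3. The undominated scenarios

A point of $P$ is *maximal* if no other point of $P$ is at least as large in every coordinate. For an integer vector $t\in\mathcal B$, let $\pi[t]$ be the permutation in which row $j$ takes the $(t_j+1)$th smallest column left by rows $1,\dots,j-1$. Thus $t$ is the Lehmer code of $\pi[t]$.

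**Theorem 2.4.** *For every $t\in\mathcal B$,*

$$z(t)=\int_0^1z^{\pi[\lceil t-\xi\mathbf 1\rceil]}\,d\xi,\tag{6}$$

*where the ceiling is taken coordinatewise. The map $t\mapsto z(t)$ is a homeomorphism from $\mathcal B$ onto the set of maximal points of $P$ if and only if the rows are ordered.*

For ordered rows, every undominated scenario is therefore the expected outcome of rounding a fractional Lehmer code with a single uniform random number. The converse shows that (2) is exactly the condition for this structure.

## 3. Special cases

### 3.1. Special case: identical marginals and the demand uncertainty set

If $q_{jk}=q_k$ for all $j$, then every coefficient in (3) equals one. All nestings on $S$ give the same inequality,

$$\sum_{j\in S}z_j\le\sum_{k>n-s}q_k,$$

and Theorem 2.3 reduces to Rado's description. For $q_k=\gamma\big((n+1-k)^{1/\alpha}-(n-k)^{1/\alpha}\big)$ with $\alpha>1$ and $\gamma>0$, the right-hand side is $\gamma s^{1/\alpha}$. These are the upper inequalities of the demand uncertainty set.

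Any strict ordering of the shapes, however slight, splits each of these inequalities with $s\ge3$ into several facets. Table 2 shows the effect.

**Table 2.** Number of facets of $P$.

| $n$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Identical marginals | 3 | 7 | 15 | 31 | 63 |
| Strictly ordered marginals | 3 | 10 | 54 | 475 | 5841 |

### 3.2. Special case: three variables

Let the rows of $q$ be $(1,2,3)$, $(1,2,4)$ and $(1,2,6)$. The four nestings on $S=J$ give the following facets.

| $I_1$ | $I_2$ | Inequality | Tight permutations |
|---|---|---|---|
| $[1,2]$ | $[2,3]$ | $z_1+2z_2+z_3\le11$ | 123, 132, 231 |
| $[1,2]$ | $[1,3]$ | $5z_1+5z_2+3z_3\le33$ | 123, 213, 231 |
| $[2,3]$ | $[1,3]$ | $10z_1+5z_2+3z_3\le43$ | 213, 231, 321 |
| $[2,3]$ | $[1,2]$ | $4z_1+z_2+z_3\le15$ | 213, 312, 321 |

With identical marginals, the six scenarios span a flat hexagon. Here the hexagon folds into four triangles.

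## 4. Further analysis of the order statistic uncertainty set

### 4.1. Separation

Each window can be grown outwards from its target value. Every step of this process either uses up a column or completes a row, so there are at most $2n$ steps in total.

**Theorem 4.1.** *Suppose that the rows are ordered. Given $z\in\mathbb R^n$, one can find in $O(n\log n)$ operations either a violated nesting inequality or a doubly stochastic matrix, with at most $3n$ nonzero entries, that certifies $z\in P$.*

### 4.2. Computing the worst case

We now allow several classes of rows, each of which satisfies (2) on its own. No relation between different classes is required. For example, any mix of Weibull, lognormal and gamma marginals needs at most three classes. Marginals from any $w$ location-scale families need at most $w$.

**Theorem 4.2.** *Suppose that a partition of the rows into $w$ ordered classes is given. For $y\ge0$ and $0<\delta\le1/2$, a deterministic algorithm finds a permutation of value at least $(1-\delta)\beta(y)$ in*

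$$w\,n^{1+o(1)}\log(1/\delta)$$

*operations. It evaluates $O(wn\log^2n\,\log(n/\delta))$ quantiles.*

If all the products $y_jq_{jk}$ are integers at most $U$, then any $\delta<1/(nU)$ gives an exact optimum.

The idea is that the reduced costs of a feasible dual solution split into two nonnegative parts. Within a class, one part is monotone in the row and the other is unimodal in the column. A sparse network can therefore represent all the reduced costs up to a constant factor and a small additive error. Solving a flow problem on that network removes a constant fraction of the duality gap.

The dependence on $w$ cannot be avoided.

**Proposition 4.3.** *Let $1\le w\le n$ and $\delta\le(n+1)^{-2}$. Suppose that a deterministic algorithm returns a number in $[(1-\delta)\beta(y),\beta(y)]$ on every instance with $w$ given ordered classes. Then it evaluates more than $w(n-1)$ quantiles on some instance.*

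### 4.3. A robust portfolio problem

Consider the portfolio model of Zhang & Gupta (2023) without its constraint on the expected return. With nominal returns $\mu_j$ and scales $\hat\mu_j>0$, it reads

$$\max\Big\{\sum_j\mu_jx_j-\beta(\hat\mu_1x_1,\dots,\hat\mu_nx_n):x\ge0,\ \sum_jx_j=1\Big\}.\tag{7}$$

This problem needs only the greedy rule and bisection.

**Corollary 4.4.** *If the rows are ordered and $0<\delta\le1/2$, then a portfolio within $\delta\max_j\hat\mu_jq_{jn}$ of the optimum of (7) can be found in $O(n\log n\,\log(1/\delta))$ operations.*

## 5. Conclusion

For marginals ordered by skewness, the order statistic uncertainty set has an explicit convex hull. Although the hull can have factorially many facets, it can be separated as fast as one can sort. The worst case can be computed to high accuracy in almost linear time whenever the marginals fall into a bounded number of ordered classes.

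These results suit parametric marginals, since raw empirical quantiles may require many classes. Theorem 4.2 relies on an asymptotically fast flow algorithm, and we have not tested it numerically. We leave open whether ordered marginals also admit an exact linear programming formulation of subquadratic size.

## Appendix A. Proof of Proposition 2.1

For a function $f$ on the columns, consider the slopes

$$\frac{f(k+1)-f(k)}{q_{j,k+1}-q_{jk}}.$$

Call $f$ *$j$-affine* if they are constant and *$j$-convex* if they are nondecreasing.

**Lemma A.1.** *Let rows $i<j$ satisfy (2).*

*(a) Every nondecreasing $j$-convex function is $i$-convex.*

*(b) Let $f$ be nondecreasing and $j$-affine. Let $g$ be the $i$-affine function that agrees with $f$ at columns $u<v$. Then $g\ge f$ on $[u,v]$ and $g\le f$ elsewhere. If the order is strict and $f$ is not constant, equality holds only at $u$ and $v$.*

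*Proof.* The slopes with respect to row $i$ are the slopes with respect to row $j$ multiplied by the ratios (2). A product of nonnegative nondecreasing sequences is nondecreasing, which proves (a). In (b), the function $f-g$ is therefore $i$-convex, and it vanishes at $u$ and $v$. Under the additional assumptions its slopes are strictly increasing. □

Fix a nesting on $S$. Put $h_r(k)=q_{rk}$. For $j\ne r$, let $h_j$ be the $j$-affine function that agrees with $h_{p(j)}$ at $u_j$ and $v_j$. By (3), $h_j(k)=y_jq_{jk}-\theta_j$ for some constant $\theta_j$. The function $\phi=\max_{j\in S}h_j$ is strictly increasing.

We claim that for each column $k\in I_r$,

$$k\in T_j\ \Longrightarrow\ h_j(k)=\phi(k),\tag{A.1}$$

and that the converse holds for strictly ordered rows.

Let $C$ consist of $r$ and the rows whose intervals contain $k$ in their interior, and let $j^*=\min C$. By (N1), the parent of a non-root element of $C$ is the next larger element of $C$. By definition, $k\in T_j$ if and only if $k\in I_j$ and $j\le j^*$. Lemma A.1(b) gives

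$$h_j(k)\ge h_{p(j)}(k)\quad\text{for }j\in C\setminus\{r\},\qquad h_j(k)\le h_{p(j)}(k)\quad\text{for }j\notin C.\tag{A.2}$$

Following parents until we reach $C$, we see that $\phi(k)=h_{j^*}(k)$.

Suppose that $k\in T_j$ and $j<j^*$. Then $k$ is an endpoint of $I_j$, so $h_j(k)=h_{p(j)}(k)$. Moreover $I_j\subseteq I_{j^*}$, either by (N1) or because $j^*=r$. Hence $p(j)\le j^*$ and $k\in T_{p(j)}$. Repeating this step gives $h_j(k)=h_{j^*}(k)$, which proves (A.1).

In the strict case, the inequalities (A.2) are strict unless $k$ is an endpoint of $I_j$. So $h_j(k)=\phi(k)$ requires either $j=j^*$, or that $j$ is a descendant of $j^*$ and $k$ is an endpoint of $I_j$. In both cases $k\in T_j$.

Now let $(\eta_{jk})_{j\in S,\,k\in J}$ be nonnegative, with row sums one and column sums at most one. Then

$$\sum_{j\in S}\sum_k\eta_{jk}h_j(k)\le\sum_k\Big(\sum_{j\in S}\eta_{jk}\Big)\phi(k)\le\sum_{k>n-s}\phi(k).\tag{A.3}$$

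Both inequalities are equalities if each row $j$ is supported on $T_j$. In the strict case this condition is also necessary: the second equality confines the support to $I_r$, and the converse of (A.1) then applies to the first.

By (N2), both $m_j$ and $m_j+1$ belong to $T_j$. Both endpoints of $I_r$ belong to $T_r$. Thus the assignment $r\mapsto n-s+1$, $j\mapsto m_j+1$ attains equality in (A.3). Adding $\sum_{j\in S}\theta_j$ to (A.3) therefore gives (4) for the values $\sum_k\eta_{jk}q_{jk}$, with the stated equality cases. Since the coefficients are nonnegative, (4) is valid for $P$. □

## Appendix B. Proof of Proposition 2.2

If $z$ is accepted, then $z\le z(t)\in P$.

To analyze rejection, call a column *exhausted* if none of it is unassigned. We maintain the following structure before row $j$ is served.

1. Some initial columns have been discarded, and these are exhausted. The other columns form $n-j+1$ *blocks* of consecutive columns. Each block has unassigned length exactly one.
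2. Each block has a set of earlier rows, its *members*, and only these rows have taken anything from it. The members have intervals inside the block that satisfy (N1) and (N2). They own all the links inside the block.
3. Every column interior to a member's interval is exhausted. Each member $i$ has received value exactly $z_i$, using only columns of $I_i$ that are interior to no earlier interval.

Initially each column is a block without members. In the closed-up coordinates of Section 2.1, block $c$ occupies $[c-1,c)$.

If the rule chooses $t_j=0$, then row $j$ takes all that remains of the first block. We discard that block together with its members.

If it chooses $t_j>0$, then $z_j(t)=z_j$ by continuity. Put $c=\lceil t_j\rceil$. The window lies in blocks $c$ and $c+1$, and it takes a positive length from block $c+1$. Let $v_j$ be the last column that it uses. Let $u_j$ be the first column of block $c$ that it uses, or the last column of block $c$ if it uses none. Merge the two blocks, and add $j$ as a member with $I_j=[u_j,v_j]$.

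Each of $u_j$ and $v_j$ was either unexhausted or the end of a block. Neither is therefore interior to an earlier interval, which gives (N1). The only link of $I_j$ outside the earlier intervals is the one that joins the two blocks, which gives (N2). The window exhausts all columns strictly between $u_j$ and $v_j$, and it uses no previously exhausted column. The merged block has unassigned length one. Thus the structure is preserved.

Suppose that the rule rejects at row $j$. Let $S$ consist of $j$ and the members of the last block. This block consists of the last $|S|$ columns, and its intervals form a nesting on $S$ with root $j$.

Give row $j$ all that remains of this block. This is its highest window, so its value is less than $z_j$. Each row $i\in S$ is now supported on $T_i$. By the equality case of (A.3), the values received satisfy (4) with equality. The members received exactly $z_i$ and the root received less than $z_j$. Hence $z$ violates (4). □

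## Appendix C. Proof of Theorem 2.3

The description of $P$ follows from Propositions 2.1 and 2.2. Assume from now on that the rows are strictly ordered.

**Tight permutations.** Fix a nesting on $S$, and define two assignments of $S$ to the columns of $I_r$:

$$L(j)=m_j,\quad L(r)=n;\qquad R(j)=m_j+1,\quad R(r)=n-s+1.$$

Any extensions of these to permutations of $J$ are tight for (4).

Moreover, for every $j\in S$ and $k\in T_j$, some tight permutation sends $j$ to $k$. If $k\le L(j)$, start from $L$, move $j$ to $k$, and move the owner of each link between $k$ and $L(j)$ to the right end of its link. If $k>L(j)$, then $j\ne r$ and $k\ge R(j)$. In that case start from $R$, move $j$ to $k$, and move the owner of each link between $R(j)$ and $k$ to the left end of its link.

**Facets.** Let $\mathcal F$ and $\mathcal F'$ be the faces defined by nestings on $S$ and $S'$, and suppose that $\mathcal F\subseteq\mathcal F'$. We show that the two nestings coincide.

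Decreasing a coordinate outside $S$ keeps a point in $\mathcal F$, so $S'\subseteq S$. By Proposition 2.1, both $L$ and $R$ map $S'$ onto the last $|S'|$ columns. But $R$ is $L$ followed by the cyclic shift of the columns of $I_r$, and this shift preserves no proper nonempty subset. Hence $S'=S$.

The tight permutations constructed above now give $T_j\subseteq T'_j$ for every $j\in S$. Let $j\ne r$. By (N1) and the definition of the parent, the endpoints of $I_j$ belong to both $T_j$ and $T_{p(j)}$. Since they belong to $T'_j$, they lie in $I'_j$. Since they belong to $T'_{p(j)}$ and $p(j)>j$, they are not interior to $I'_j$. Thus $I'_j=I_j$.

The polyhedron $P$ is full-dimensional, so each of its facets is defined by a nesting inequality. Each face $\mathcal F$ above is nonempty and proper, so it lies in a facet. By what we have just proved, it equals that facet, and no other nesting defines it.

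**Counting.** Let $N_m$ be the number of interval families satisfying (N1) and (N2) for $m$ labelled rows on $m$ consecutive links. Put $N(x)=\sum_{m\ge0}N_mx^m/m!$. Let $D(x)$ be the corresponding series for families with exactly one maximal interval.

The maximal intervals of a family tile the links from left to right, so $N=1/(1-D)$. If there is exactly one maximal interval, it belongs to the largest row. The link owned by that row splits the other rows into an arbitrary family on its left and an arbitrary family on its right, so $D'=N^2$.

It follows that $N'=N^2D'=N^4$ and $N(0)=1$. Therefore

$$N(x)=(1-3x)^{-1/3},\qquad N_m=\prod_{i=0}^{m-1}(3i+1).$$

A set of size $s$ has $N_{s-1}$ nestings, which gives (5). □

## Appendix D. Proof of Theorem 2.4

**The formula.** Fix $\xi\in[0,1)$ and mark the points $\xi,\xi+1,\dots,\xi+n-1$, one in each column. Removing a window and closing the hole shifts points by integers. So when row $j$ is served, the remaining marks lie at $\xi,\dots,\xi+n-j$. Its window contains exactly one of them, namely $\xi+\lceil t_j-\xi\rceil$.

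The marks are therefore assigned according to $\pi[\lceil t-\xi\mathbf 1\rceil]$, and integration over $\xi$ gives (6). This formula shows that $z(\cdot)$ is continuous. It is also injective, because $z_j(t)$ depends only on $t_1,\dots,t_j$ and is strictly increasing in $t_j$. Since $\mathcal B$ is compact, the map is a homeomorphism onto its image.

**Sufficiency.** Suppose that the rows are ordered. By Propositions 2.1 and 2.2, the greedy rule accepts every maximal point $z$. Then $z\le z(t)$, and hence $z=z(t)$.

Conversely, let $t_j>0$ for all $j<n$. On input $z(t)$, the greedy rule chooses $t$ and discards no block before the last row. As in Appendix B, $z(t)$ then satisfies with equality a nesting inequality with $S=J$. The union of these finitely many faces is closed, so it contains $z(t)$ for every $t\in\mathcal B$. All $n$ coefficients of such an inequality are positive, so $z(t)$ is maximal.

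**Necessity.** If (2) fails, then it fails for two consecutive rows $j,j+1$ on three consecutive columns $k,k+1,k+2$. Hence there is $\alpha\in(0,1)$ with

$$q_{j,k+1}=\alpha q_{jk}+(1-\alpha)q_{j,k+2},\qquad q_{j+1,k+1}>\alpha q_{j+1,k}+(1-\alpha)q_{j+1,k+2}.$$

We choose windows for which $\eta_{j,k+1}$, $\eta_{j+1,k}$ and $\eta_{j+1,k+2}$ are all positive.

- If $j\le n-2$, let the first $j-1$ rows take whole columns outside the triple. On the triple, give row $j$ the shares $(0,1,0)$ and row $j+1$ the shares $(\frac12,0,\frac12)$.
- If $j=n-1$, let the first $n-3$ rows take the columns outside the triple. Give the last three rows the shares $(\frac12,\frac12,0)$, $(\frac14,\frac12,\frac14)$ and $(\frac14,0,\frac34)$.

Now let row $j$ give a small amount of column $k+1$ to row $j+1$. In return it receives the same total amount from columns $k$ and $k+2$, in the proportion $\alpha:(1-\alpha)$. The value of row $j$ is unchanged, and that of row $j+1$ increases. Thus $z(t)$ is not maximal. □

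## Appendix E. Proof of Theorem 4.1

Keep the unexhausted columns, with their remaining lengths, in a balanced search tree. To serve row $j$, find the last such column $u$ with $q_{ju}<z_j$ and the first such column $v$ with $q_{jv}\ge z_j$.

Take length from $u$ and $v$ in the proportion $(q_{jv}-z_j):(z_j-q_{ju})$. Stop when one unit has been taken in total. If a column becomes exhausted before then, replace it by the next unexhausted column outwards and continue. The portion taken is always contiguous in the closed-up coordinates and has mean $z_j$. There are three outcomes.

- One unit is reached. We have found the unique window of value $z_j$.
- No column is left on the lower side. Complete the unit from the upper side. This gives the lowest window, and its value is at least $z_j$.
- No column is left on the upper side. Complete the unit from the lower side. This gives the highest window, and its value is less than $z_j$, so we reject.

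This implements the greedy rule. Each step exhausts a column or completes a row, so there are at most $2n$ steps, each costing $O(\log n)$. A window uses at most two columns that it does not exhaust. Hence $\eta$ has at most $3n$ nonzero entries.

A second search tree stores the block boundaries of Appendix B and yields each $I_j$ in $O(\log n)$ operations. On rejection, sort the intervals of the last block and find their parents with a stack. Then (3) and (4) take $O(n)$ further operations. □

## Appendix F. Proof of Theorem 4.2

We use the following result of van den Brand et al. (2023). In a network with $m$ arcs and polynomially bounded integer demands, capacities and costs, an optimal integral flow can be computed deterministically in time $m^{1+o(1)}$.

We maintain a permutation $\pi$ and numbers $\theta_j,\phi_k$ whose reduced costs satisfy

$$c_{jk}=\theta_j+\phi_k-y_jq_{jk}\ge0.$$

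The *gap* is

$$G=\sum_jc_{j\pi(j)}=\sum_j\theta_j+\sum_k\phi_k-\sum_jy_jq_{j\pi(j)}.$$

By weak duality, the value of $\pi$ is at least $\beta(y)-G$. Start with any $\pi$, with $\theta_j=y_jq_{jn}$ and with $\phi=0$, so that $G\le n\beta(y)$. We describe a round that multiplies $G$ by at most $7/8$. Then $O(\log(n/\delta))$ rounds suffice.

At the start of a round, replace $\phi_k$ by $\min_{l\ge k}\phi_l$. The reduced costs stay nonnegative because $y_jq_{jk}$ is nondecreasing in $k$, and the gap does not increase. We may thus assume that $\phi$ is nondecreasing. If $G=0$, stop.

**Step 1: splitting the reduced costs.** Let $\phi^j$ be the greatest $j$-convex minorant of $\phi$. It is nondecreasing because $\phi$ is. Write

$$c_{jk}=A_{jk}+B_{jk},\qquad A_{jk}=\phi_k-\phi^j_k,\qquad B_{jk}=\phi^j_k-(y_jq_{jk}-\theta_j).$$

Clearly $A_{jk}\ge0$. Since $y_jq_{jk}-\theta_j$ is a $j$-affine minorant of $\phi$, we also have $B_{jk}\ge0$.

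For rows $i<j$ in one class, Lemma A.1(a) shows that $\phi^j$ is $i$-convex, so $\phi^j\le\phi^i$. Thus $A_{jk}$ is nondecreasing in $j$ within a class. For each $j$, the function $k\mapsto B_{jk}$ is $j$-convex, so its sublevel sets are intervals.

Put $M_{jk}=\max(A_{jk},B_{jk})$, so that $M_{jk}\le c_{jk}\le2M_{jk}$. For a fixed class and a threshold $\tau$, there are intervals $K_j$, possibly empty, and cutoffs $e_k$ such that

$$M_{jk}\le\tau\iff k\in K_j\ \text{ and }\ j\le e_k.\tag{F.1}$$

**Step 2: computing the intervals and cutoffs.** Fix a class. The contact sets $E_j=\{k:\phi^j_k=\phi_k\}$ decrease with $j$ and contain $1$ and $n$. We first find, for every column, the first row at which it leaves $E_j$.

Keep a linked list, initially of all columns. Give each internal column $k$ a key: the first row $j$ of the class for which $\phi_k$ lies strictly above the $j$-affine interpolation of its two list neighbours, or infinity if there is none. By Lemma A.1(b), this interpolation is nonincreasing in $j$, so binary search finds the key. Process the rows in increasing order. At row $j$, use a priority queue to delete columns with key at most $j$ until none remains, recomputing the neighbours' keys after each deletion.

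A column deleted at row $j$ is not in $E_j$, nor in any later contact set. So the list still contains $E_j$. When the deletions stop, the interpolation of $\phi$ over the list is $j$-convex and agrees with $\phi$ on $E_j$. It is therefore at most $\phi^j$, which is $j$-affine between consecutive columns of $E_j$. Hence the list equals $E_j$. The whole process takes $O(n\log n)$ operations.

Store the deletion times in a range-maximum tree. For any $(j,k)$, we can find the nearest columns of $E_j$ on both sides of $k$ in $O(\log n)$ operations. Interpolation then gives $\phi^j_k$, $A_{jk}$ and $B_{jk}$ with $O(1)$ quantile evaluations.

One binary search finds $e_k$. One binary search on successive differences finds a minimizer of $k\mapsto B_{jk}$, and two more find $K_j$. For each class and threshold, this takes $O(n\log^2n)$ operations and $O(n\log n)$ evaluations.

**Step 3: a sparse network.** Put $\lambda=G/(4n)$ and $H=\lceil\log_2n\rceil+3$. Define $\omega_{jk}=\lfloor2^{h-1}\rfloor$, where $h$ is the least element of $\{0,\dots,H\}$ with $M_{jk}\le2^h\lambda$. If there is no such $h$, put $\omega_{jk}=2^H$. Then

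$$\lambda\omega_{jk}\le c_{jk}\ \text{ always},\qquad c_{jk}\le4\lambda\omega_{jk}+2\lambda\ \text{ if }\omega_{jk}<2^H.\tag{F.2}$$

We build an acyclic network in which the distance from row $j$ to column $k$ is $\omega_{jk}$. For each class and each $h$, apply (F.1) with $\tau=2^h\lambda$ and add the following arcs.

- For every dyadic interval of columns, make copies of its columns and join them in a directed path, in nondecreasing order of $e_k$. Join each copy to its original column. These arcs have cost zero.
- For every row $j$ of the class, split $K_j$ into $O(\log n)$ dyadic intervals. In each of their paths, join $j$ to the first copy with $e_k\ge j$, if there is one. These arcs have cost $\lfloor2^{h-1}\rfloor$.

Through these arcs, row $j$ reaches exactly the columns with $M_{jk}\le2^h\lambda$. Finally, add a hub through which every row reaches every column at cost $2^H$. The network has $O(wn\log^2n)$ arcs and is built in $O(wn\log^3n)$ operations.

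**Step 4: solving the flow problem.** Give every row a unit supply and every column a unit demand. Capacities larger than the total supply make the problem effectively uncapacitated. Compute an optimal integral flow, and let $V$ be its cost. By (F.2), $\lambda V\le G$. Thus $V\le4n<2^H$, and the hub carries no flow.

The flow gives a permutation $\sigma$ with $\sum_j\omega_{j\sigma(j)}=V$. To extract it in linear time, traverse each path of copies with a stack of the rows that have entered it. Pop one row whenever a unit leaves for a column.

We also need node potentials $\psi$ such that

$$\psi(\text{column }k)-\psi(\text{row }j)\le\omega_{jk},\quad\text{with equality for }k=\sigma(j).\tag{F.3}$$

The residual network has no negative cycle. Add a source joined to every node at cost zero. The distances from this source satisfy (F.3).

These distances can be found with a second flow computation, which sends one unit from the source to every node along uncapacitated copies of the residual arcs. By complementary slackness, every arc carrying this flow is tight for the distances. Every node is reachable along such arcs, so one graph search recovers $\psi$.

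**Step 5: reducing the gap.** Add $\lambda\psi(\text{row }j)$ to $\theta_j$ and subtract $\lambda\psi(\text{column }k)$ from $\phi_k$. By (F.2) and (F.3), the reduced costs stay nonnegative, and the dual objective falls by $\lambda V$.

The new gap of $\pi$ is $G-\lambda V$. By (F.2), the new gap of $\sigma$ is at most

$$4\lambda V+2n\lambda-\lambda V=3\lambda V+G/2.$$

Keep the better permutation. Its gap is at most

$$\tfrac34(G-\lambda V)+\tfrac14(3\lambda V+G/2)=\tfrac78G.$$

Since $w\le n$, a round takes $w\,n^{1+o(1)}$ operations. It evaluates $O(wn\log^2n)$ quantiles. Multiplying by the number of rounds proves the theorem. □

## Appendix G. Proof of Proposition 4.3

Take $q_{jk}=k/(n+1)$ and $y=\mathbf 1$, so that every permutation has value $n/2$. Let the first $w-1$ rows be singleton classes, and let the remaining rows form one class.

Suppose that the algorithm leaves unread either one entry in the first $w-1$ rows or the whole of another row. Increase that entry, or that whole row, by $1/(2n+2)$. The rows remain strictly increasing in $(0,1)$, so they are still quantiles of admissible distributions. The classes remain ordered, and the output is unchanged.

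The optimum, however, is multiplied by $1+1/(n(n+1))$. One output can serve both instances only if $\delta\ge1/(n^2+n+1)$, contrary to the assumption. The algorithm therefore reads at least

$$(w-1)n+(n-w+1)=w(n-1)+1$$

entries. □

## Appendix H. Proof of Corollary 4.4

For a number $V$, put $z_j=(\mu_j-V)/\hat\mu_j$. By homogeneity, the optimum of (7) is at most $V$ if and only if $\sum_jy_jz_j\le\beta(y)$ for all $y\ge0$. This holds if and only if $z\in P$.

Theorem 4.1 decides this condition. If $z\notin P$, it returns a violated inequality with coefficients $y\ge0$. The portfolio with $x_j$ proportional to $y_j/\hat\mu_j$ then has objective value greater than $V$.

The optimum lies between $\max_j\mu_j-\max_j\hat\mu_jq_{jn}$ and $\max_j\mu_j$. Investing everything in an asset with largest $\mu_j$ attains at least the lower value. Hence $\lceil\log_2(1/\delta)\rceil$ bisection steps suffice. □
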